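# The Price of Determinism in Learning with Individual Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic composite mirror descent (SCMD) attains the optimal rate $T^{-1/2}$ on non-smooth convex problems if its iterates are averaged or one of them is drawn at random. Lei, Yang, Tang and Zhou asked whether a single iterate, selected from the trajectory without randomization, can do as well. We show that it cannot, and we determine the loss up to constants. With the standard step sizes, the minimax error of deterministic iterate selection is $\Theta(\sqrt{\log T/T})$, strictly between the errors of the average and of the last iterate. The lower bound holds for i.i.d. convex Lipschitz losses and for every rule that reads the iterates and the stochastic gradients. The upper bound is attained by a rule that either certifies a good iterate or extracts a nearly random index from the gradient noise. For strongly convex objectives, the same rule attains $O(\sqrt{\log T}/T)$.

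## 1 Introduction

Stochastic gradient descent (SGD) is the basic tool of large-scale learning. SCMD [6] extends it with a mirror map and an exact treatment of the regularizer, so that its iterates can be sparse or of low rank.

After $T$ iterations one must decide what to return. An average attains the minimax rate $T^{-1/2}$ for convex objectives [13, 14], but it loses the structure of the iterates. A random iterate keeps both the structure and the expected rate, but it ignores everything observed during the run. The last iterate has worst-case error $\Theta(T^{-1/2}\log T)$ under the standard step sizes [8, 15].

Lei et al. [12] proposed a fourth option, which is to inspect the trajectory and select a good iterate. Such an iterate exists, since the average of the errors is small. They gave a simple test and stated optimal rates for it. Their proof has a gap, described in Section 4, so the underlying question remained open. *How good an iterate can be identified from the trajectory alone?*

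We answer this question for convex Lipschitz losses. Under the standard step sizes, the worst-case expected errors are as follows.

| Output | Error |
|---|---|
| average or random iterate [13, 14] | $\Theta(1/\sqrt T)$ |
| **best deterministic selection rule (this paper)** | $\Theta(\sqrt{\log T}/\sqrt T)$ |
| last iterate [8, 15] | $\Theta(\log T/\sqrt T)$ |

No amount of computation on the trajectory can therefore replace a random choice of the index. Inspecting the trajectory does help, and it removes exactly the square root of the last iterate's penalty. To our knowledge, both bounds are new.

Section 2 describes the algorithm and the ideas behind it. Section 3 states the results, and Section 4 relates them to earlier work. All proofs are in the appendices.

## 2 Algorithm with Motivation

### 2.1 Background

Let $\mathcal W\subset\mathbb R^d$ be closed and convex. Let $\Psi$ be differentiable and $1$-strongly convex with respect to a norm $\|\cdot\|$, with Bregman distance $D_\Psi$. We consider

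$$\min_{\mathbf w\in\mathcal W}\ \phi(\mathbf w)=F(\mathbf w)+r(\mathbf w),\qquad F(\mathbf w)=\mathbb E_z[f(\mathbf w,z)].$$

Each $f(\cdot,z)$ is convex, with subgradients satisfying $\|f'(\mathbf w,z)\|_*\le G$. The regularizer $r$ is convex and $G$-Lipschitz on $\mathcal W$, and a minimizer $\mathbf w^*$ exists. Given i.i.d. examples $z_t$, SCMD sets $\mathbf g_t=f'(\mathbf w_t,z_t)$ and

$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in\mathcal W}\ D_\Psi(\mathbf w,\mathbf w_t)+\eta_t\big(\langle\mathbf g_t,\mathbf w\rangle+r(\mathbf w)\big).\tag{2.1}$$

Projected SGD is the case $\Psi=\frac12\|\cdot\|_2^2$, $r=0$.

**Definition.** A *deterministic selection rule* is a measurable map $\tau$ from $(\mathbf g_1,\dots,\mathbf g_T)$ to $\{1,\dots,T\}$. It may depend on $T,G,\mathcal W,\Psi,r,\mathbf w_1$ and the step sizes. Its output is $\mathbf w_\tau$.

Such a rule knows all the iterates, has unlimited memory and computation, and need not be a stopping time. It does not see loss values and makes no additional queries.

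### 2.2 Algorithm

Suppose that for some $\eta>0$,

$$\eta/4\le\eta_t\le\eta\qquad\text{for }T/4\le t\le T.\tag{2.2}$$

The *score* of iteration $t$ against a reference point $\mathbf u\in\mathcal W$ is

$$Y_t(\mathbf u)=\frac{\eta_t}{\eta^2G^2}\big(\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle+r(\mathbf w_t)-r(\mathbf u)\big).$$

Put $\Lambda=\lceil e^{\sqrt{\log T}}\rceil$ and $n=\Lambda^{10}$, and let $J$ be the largest integer with $\Lambda^{J+2}\le T$. The *pool* is $\mathcal P=\{t:T/2<t\le3T/4\}$. Lemma A.3 provides a fixed table of sets $C_i\subset\{1,\dots,n\}$, $i\in\mathcal P$, which depends only on $T$.

**Algorithm 1: Certify or Extract**

1. Let $I$ consist of the last $\Lambda^J$ indices of $\mathcal P$.
2. For stage $j=J,J-1,\dots,20$, let $\mathbf u=\sum_{t\in I}\eta_t\mathbf w_t/\sum_{t\in I}\eta_t$ and $L=\Lambda^{j+1}$. Split the $L$ indices following $I$ into consecutive blocks of length $\Lambda^{j-1}$. Starting from $Z=0$ and an empty bit string, process these indices $t$ in order.
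   - **(a)** Add $Y_t(\mathbf u)$ to $Z$. If now $|Z|\ge L/\Lambda^8$, a *round* ends. In that case append the bit $1$ if $Z<0$ and the round lasted at most $L/\Lambda^9$ steps, append $0$ otherwise, and reset $Z=0$.
   - **(b) Extract.** If there are $n$ bits, return the least $i\in\mathcal P$ such that all bits indexed by $C_i$ equal $1$.
   - **(c) Certify.** If $t$ completes a block $I'$ with $\sum_{s\in I'}Y_s(\mathbf u)\le3|I'|$, set $I=I'$ and end the stage.
3. Return the last index of $I$.

The algorithm returns $T$ if a stage runs out of indices, if (b) finds no $i$, or if $T$ is below an absolute constant. The stages use at most $2T/\Lambda$ iterations in total. The iterates in the pool must be stored or recomputed.

### 2.3 Motivation

We explain informally where $\sqrt{\log T}$ comes from, measuring errors in units of $\eta G^2$.

If the scores have little noise, the test in (c) is reliable. It replaces a block by one that is $\Lambda$ times shorter and whose mean error is larger by $O(1)$. Repeating this costs $\log T/\log\Lambda$ in total.

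If the scores are noisy, many rounds end, and their signs behave like imperfect coin flips. Step (b) turns them into an index whose probabilities are at most $\Lambda^{O(1)}$ times uniform. The fraction of iterates with error above $x$ decays exponentially in $x$, so this distortion costs $\log\Lambda$. The two costs agree when $\log\Lambda=\sqrt{\log T}$.

The lower bound exhibits the same trade-off. We hide $h\asymp\log T/\log\Lambda$ nested levels of bumps in the objective, so that a fraction $e^{-O(h)}$ of the iterates has error of order $h$. The losses can also overwrite the noise at a few iterations. The rule sees which iterations these are. Even so, overwriting can multiply the probability of selecting a bad iterate by a power of $\Lambda$, which suffices when $h\asymp\log\Lambda$.

## 3 Optimal Convergence Rates

Throughout, $C$ and $c$ denote positive absolute constants and $T\ge8$. Both upper bounds follow from one comparison inequality, proved in Appendix B.

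**Theorem 1.** *Under (2.2), the index $\tau$ returned by Algorithm 1 satisfies*

$$\mathbb E[\phi(\mathbf w_\tau)-\phi(\mathbf w^*)]\le C\Big(\min_{T/4\le s\le T/2}\mathbb E[\phi(\mathbf w_s)-\phi(\mathbf w^*)]+\eta G^2\sqrt{\log T}\Big).$$

### 3.1 Convex objectives

We use the step sizes

$$\eta_t=\frac{D}{G\sqrt T}\Big(\frac Tt\Big)^{\kappa},\qquad 0\le\kappa\le\tfrac12.\tag{3.1}$$

They include the two standard choices $D/(G\sqrt T)$ and $D/(G\sqrt t)$.

**Corollary 2.** *If $D_\Psi(\mathbf w^*,\mathbf w)\le2D^2$ on $\mathcal W$, then Algorithm 1 with the step sizes (3.1) satisfies*

$$\mathbb E[\phi(\mathbf w_\tau)-\phi(\mathbf w^*)]\le CDG\sqrt{\log T/T}.$$

Our main result, proved in Appendix C, is that no rule does better.

**Theorem 3.** *Let $T$ exceed an absolute constant, and let $D,G>0$ and $\kappa\in[0,\frac12]$. There are a dimension $d\le T^{23}$ and a point $\mathbf w_1$ in the Euclidean ball $\mathcal W\subset\mathbb R^d$ of radius $D$ with the following property. For every deterministic selection rule $\tau$, there is a distribution of convex $G$-Lipschitz losses on which projected SGD with the step sizes (3.1) satisfies*

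$$\mathbb P\Big(F(\mathbf w_\tau)-\min_{\mathcal W}F\ge cDG\sqrt{\log T/T}\Big)\ge1-e^{-c\sqrt{\log T}}.$$

On the event constructed in the proof, the losses are differentiable at all of $\mathbf w_1,\dots,\mathbf w_T$. The bound therefore does not rely on an adversarial choice of subgradients. Together, Corollary 2 and Theorem 3 show that the dimension-free minimax error of deterministic selection is $\Theta(DG\sqrt{\log T/T})$.

### 3.2 Strongly convex objectives

**Corollary 4.** *Suppose $\phi(\mathbf w)-\phi(\mathbf w^*)\ge\sigma D_\Psi(\mathbf w^*,\mathbf w)$ on $\mathcal W$ for some $\sigma>0$, and let $\eta_t=2/(\sigma(t+1))$. Then Algorithm 1 satisfies*

$$\mathbb E[\phi(\mathbf w_\tau)-\phi(\mathbf w^*)]\le \frac{CG^2\sqrt{\log T}}{\sigma T}.$$

When the step sizes do not depend on $T$, one can apply Algorithm 1 at the horizons $2^k$ and keep its latest output. Corollary 2 with $\kappa=\frac12$ and Corollary 4 then hold at every time of an online run.

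## 4 Discussions

**The rule of Lei et al.** The closest work is [12], and step (c) is an iterated block version of their test against an averaged reference point. Their analysis takes a one-step inequality that holds in expectation for each fixed $t$ and applies it at the selected index $T^*$ (their (B.5)). This index depends on $z_{T^*}$ and on later examples, so the noise at step $T^*$ need not have mean zero.

The step is valid for exact gradients. With noise, Theorem 3 shows that it cannot be repaired. Their algorithm is a deterministic selection rule, so the $O(T^{-1/2})$ bound in their Theorem 1 fails for general convex Lipschitz losses. They introduce the losses as losses of linear predictors, although their proofs do not use that form. Our examples are not of that form.

**The last iterate.** Harvey et al. [8] proved that the last iterate loses a factor $\log T$ under the standard step sizes. Kornowski and Shamir [11] and de Feo [5] showed that its best anytime rates over all schedules are $\sqrt{\log T/T}$ for convex objectives and $\log T/T$ for strongly convex ones. These lower bounds use exact gradients and a prescribed index, so they do not constrain selection rules.

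The agreement between the rate in [11] and ours is a coincidence. Theirs comes from tuning $\eta$ against a penalty $\eta\log T$, whereas selection changes the penalty itself to $\eta\sqrt{\log T}$.

**Changing the problem.** Schedules tailored to the horizon make the last iterate optimal [9], and fresh queries can be used to compare candidate iterates [7]. Like [12], we keep the standard run and use only its trajectory.

**Origins of the techniques.** Comparing with an earlier iterate is the device of Shamir and Zhang [15], and Lemma A.2 is an analogue of the John–Nirenberg inequality [10]. Obtaining a bit from the side on which a martingale exits an interval is an idea of Beigi et al. [2]. Our table is a disperser in the sense of Sipser [16].

In the lower bound, maxima of affine functions with fresh directions follow [8, 13]. Steering by visible faults is inspired by attacks on collective coin flipping [1, 3]. Hiding a drift behind its posterior mean is the innovations idea of filtering theory. The versions we need are proved below.

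## 5 Conclusion

Selecting an individual iterate of standard SCMD without randomization costs a factor $\Theta(\sqrt{\log T})$ on convex problems. Our constants are very large, so Algorithm 1 establishes the rate and is not a practical proposal. We have not proved a matching lower bound for strongly convex objectives or for losses of linear predictors.

# Supplementary Material

## A Lemmas Behind the Algorithm

In this appendix and in the proof of Theorem 1, we rescale so that $\eta=G=1$. Then $\eta_t\in[\frac14,1]$ for $T/4\le t\le T$. Write $H(\mathbf w)=\phi(\mathbf w)-\phi(\mathbf w^*)$ and $H_t=H(\mathbf w_t)$, and let $\mathcal F_t$ be generated by $z_1,\dots,z_{t-1}$.

**Lemma A.1.** *For every $\mathbf u\in\mathcal W$,*

$$Y_t(\mathbf u)\le D_\Psi(\mathbf u,\mathbf w_t)-D_\Psi(\mathbf u,\mathbf w_{t+1})+2\eta_t^2,\qquad |Y_t(\mathbf u)|\le2\eta_t\sqrt{2D_\Psi(\mathbf u,\mathbf w_t)}.$$

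*If $\mathbf u$ is $\mathcal F_t$-measurable, then $\mathbb E[Y_t(\mathbf u)\mid\mathcal F_t]\ge\eta_t(H_t-H(\mathbf u))$.*

*Proof.* Optimality in (2.1) and the three-point identity give

$$\eta_t\big(\langle\mathbf g_t,\mathbf w_{t+1}-\mathbf u\rangle+r(\mathbf w_{t+1})-r(\mathbf u)\big)\le D_\Psi(\mathbf u,\mathbf w_t)-D_\Psi(\mathbf u,\mathbf w_{t+1})-\tfrac12x^2,$$

where $x=\|\mathbf w_{t+1}-\mathbf w_t\|$. Replacing $\mathbf w_{t+1}$ by $\mathbf w_t$ on the left adds at most $2\eta_tx\le\frac12x^2+2\eta_t^2$. The second claim follows from $|Y_t(\mathbf u)|\le2\eta_t\|\mathbf w_t-\mathbf u\|$, and the third from convexity. □

**Lemma A.2.** *Let $s\ge T/4$ be a stopping time, let $N\ge1$, and let $k\ge H_s$ be $\mathcal F_s$-measurable. For $x\ge0$,*

$$\Phi(x):=\mathbb E\Big[\sum_{t=s}^{\min(s+N,T)}(H_t-k-x)_+\ \Big|\ \mathcal F_s\Big]\le16Ne^{-x/16}.$$

*Proof.* Call an index $t$ in this range *high* if $H_t>k+x$. The index $s$ is not high. For high $t$, let $\mathbf u_t$ be the last earlier iterate whose index is not high.

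On a maximal run $[p,q)$ of high indices, $\mathbf u_t=\mathbf w_{p-1}$. Since $Y_{p-1}(\mathbf w_{p-1})=0$, Lemma A.1 gives $D_\Psi(\mathbf w_{p-1},\mathbf w_p)\le2$. Hence

$$\sum_{t=p}^{q-1}Y_t(\mathbf u_t)\le2+2(q-p)\le4(q-p).$$

Both $\mathbf u_t$ and the event that $t$ is high are $\mathcal F_t$-measurable. Summing over the runs and taking expectations gives $\frac14\Phi(x)\le4\,\mathbb E[\#\{\text{high }t\}\mid\mathcal F_s]$. This expected count is at most $N$, and it equals minus the right derivative of $\Phi$. Thus $\Phi(0)\le16N$ and $\Phi'\le-\Phi/16$. □

**Lemma A.3.** *Let $T$ be large, $N=|\mathcal P|$ and $k=\lfloor\log_2(N/(2n))\rfloor$. There are $k$-element sets $C_i\subset\{1,\dots,n\}$, $i\in\mathcal P$, such that every subset of $\{1,\dots,n\}$ of size at least $(\frac12-\frac2\Lambda)n$ contains some $C_i$.*

*Proof.* Choose the sets independently and uniformly. Each lies in a given subset of that size with probability at least $(\frac12-\frac3\Lambda)^k\ge2^{-k-1}\ge n/N$. The property therefore fails with probability at most $2^ne^{-n}<1$. □

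## B Proofs of the Upper Bounds

*Proof of Theorem 1.* Fix $s_0\in[T/4,T/2]$ and condition on $\mathcal F_{s_0}$ throughout. We always have $\tau\ge s_0$, and Lemma A.2 gives

$$\mathbb E\Big(\max_{s_0\le t\le T}H_t-H_{s_0}-16\log T\Big)_+\le16.\tag{B.1}$$

We must show that $\mathbb EH_\tau\le C(H_{s_0}+\sqrt{\log T})$. By (B.1), we may assume that $T$ is large and that $H_{s_0}\le\log T$.

**Step 1: localization.** Let $\lambda=100\log T$. Let $\vartheta$ be the first $t\ge s_0$ such that $H_t>\lambda$, or $D_\Psi(\mathbf w_s,\mathbf w_t)>\Lambda(t-s)$ for some $s\in[s_0,t)$. We claim that $\mathbb P(\vartheta\le T)\le1/T$.

By Lemma A.2, the first alternative occurs by time $T$ with probability at most $T^{-4}$. For the second, fix $s$ and $N$, assume $H_s\le\lambda$, and put $D_t=D_\Psi(\mathbf w_s,\mathbf w_t)$. By Lemma A.1, $D_{t+1}-D_t$ is at most $2+\lambda$ plus a martingale difference. This difference is bounded by $6\sqrt{\Lambda N}$ until $D_t$ first exceeds $\Lambda N$. By Azuma's inequality, that happens within $N$ steps with probability at most $e^{-\Lambda/288}$. A union bound over $s$ and $N$ proves the claim.

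**Step 2: the pool.** Put $x=16\log(16\Lambda^{12})$ and $y=H_{s_0}+x+1$. Lemma A.2 gives

$$\mathbb E\sum_{t=s_0}^T(H_t-y+1)_+\le T\Lambda^{-12}.$$

Call $i\in\mathcal P$ *bad* if $H_i>y$. The expected number of bad indices is at most $T\Lambda^{-12}$.

For a block $I$, let $\bar H(I)$ be the $\eta_t$-weighted mean of $H_t$ over $I$. Since $\Lambda^J>T/\Lambda^3$, the initial block has $\bar H(I)\le y$ except with probability $4\Lambda^{-9}$.

**Step 3: one stage.** Condition on $\mathcal F_a$, where $a$ is the first index of a stage. For $a\le t<a+L$, put

$$Y_t=Y_t(\mathbf u)\mathbb 1[t<\vartheta],\qquad m_t=\mathbb E[Y_t\mid\mathcal F_t],\qquad\alpha=L/\Lambda^8.$$

For the analysis, we run the counter $Z$ on these $Y_t$ through all $L$ indices. This agrees with the algorithm when $\vartheta>T$.

If $a<\vartheta$, convexity gives $H(\mathbf u)\le\bar H(I)\le\lambda$ and $D_\Psi(\mathbf u,\mathbf w_a)\le L$. It also gives $D_\Psi(\mathbf u,\mathbf w_t)\le2\Lambda L$ for $t<\vartheta$. As $L\ge\Lambda^{21}$, Lemma A.1 yields

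$$m_t\ge-\lambda,\qquad|Y_t|\le4\sqrt{\Lambda L}\le\alpha/\Lambda,\qquad\sum_{a\le t<b}Y_t\le3L\quad(b\le a+L).\tag{B.2}$$

These bounds are trivial if $a\ge\vartheta$.

*The stage finishes properly if $\vartheta>T$.* By (B.2), some block passes the test in (c). Suppose that $n$ rounds end first, and that $n_-$ of them end with $Z<0$. Then

$$\alpha(n-n_-)-\alpha(1+1/\Lambda)n_-\le3L=3\alpha n/\Lambda^2,$$

so $n_-\ge(\frac12-\frac1\Lambda)n$. At most $\Lambda^9=n/\Lambda$ rounds last longer than $L/\Lambda^9$. Thus at least $(\frac12-\frac2\Lambda)n$ bits equal $1$, and (b) finds an index by Lemma A.3.

*Extraction rarely returns a bad index.* Let $p$ be the probability that a round yields the bit $1$, given the past at its start. Stop $Z$ at the end of the round, after $L/\Lambda^9$ steps, or at the end of the range, whichever is first. Optional stopping and (B.2) give

$$-\alpha\lambda/\Lambda\le-\alpha p+\alpha(1+1/\Lambda)(1-p),$$

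so $p\le\frac12(1+2\lambda/\Lambda)$. For each $i$, the bits indexed by $C_i$ therefore all exist and equal $1$ with probability at most $2^{1-k}\le8n/|\mathcal P|\le40n/T$. The set of bad indices is $\mathcal F_a$-measurable. By Step 2, the probability that $\vartheta>T$ and this stage returns a bad index is at most $40\Lambda^{-2}$.

*Certification is rarely wrong.* Let $b$ be the first index after the $n$-th round, or $a+L$ if there is no such round. Let $Z_t$ be the counter before step $t$. Summing $Y_t^2=(Z_t+Y_t)^2-Z_t^2-2Z_tY_t$ gives

$$\sum_{a\le t<b}Y_t^2\le4n\alpha^2-2\sum_{a\le t<b}Z_tY_t.$$

We have $|Z_t|\le\alpha$, and (B.2) gives $\mathbb E\sum_{a\le t<b}|m_t|\le3L+2\lambda L\le3\lambda L$. Hence

$$\mathbb E\sum_{a\le t<b}Y_t^2\le4n\alpha^2+6\alpha\lambda L\le5L^2\Lambda^{-6}.$$

By Doob's inequality, except with probability $20\Lambda^{-2}$, all partial sums of $Y_t-m_t$ up to $b$ have absolute value at most $L/(2\Lambda^2)$. This is half a block length. If also $\vartheta>T$, an accepted block satisfies $\sum_{t\in I'}m_t\le4|I'|$. Lemma A.1 then gives

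$$\bar H(I')\le H(\mathbf u)+16\le\bar H(I)+16.$$

**Step 4: conclusion.** Suppose that none of the exceptional events above occurs. If the algorithm returns in (b), then $H_\tau\le y$. Otherwise its final block has $\bar H\le y+16J$.

In the second case, let $s$ be the first index in the range of stage $20$ with $H_s\le y+16J$. This is a stopping time, and $s\le\tau\le s+\Lambda^{21}$. By Lemma A.2, all $H_t$ in this interval are at most $y+16J+2x+1$, except with probability $\Lambda^{-3}$.

Both $J$ and $x$ are $O(\sqrt{\log T})$, and all exceptional probabilities add up to at most $1/\Lambda$. Using (B.1) on the exceptional event, we obtain

$$\mathbb EH_\tau\le H_{s_0}+C\sqrt{\log T}+16\Lambda^{-1}\log T+16.\qquad\square$$

*Proof of Corollaries 2 and 4.* In the original units, put $d_t=\mathbb ED_\Psi(\mathbf w^*,\mathbf w_t)$. Lemma A.1 gives

$$\eta_t\mathbb E[\phi(\mathbf w_t)-\phi(\mathbf w^*)]\le d_t-d_{t+1}+2\eta_t^2G^2.\tag{B.3}$$

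Both schedules satisfy (2.2). For Corollary 2, summing (B.3) over $T/4\le t\le T/2$ bounds the minimum in Theorem 1 by $CDG/\sqrt T$.

For Corollary 4, (B.3) implies $t(t+1)d_{t+1}\le(t-1)t\,d_t+8G^2/\sigma^2$. Thus $d_t\le8G^2/(\sigma^2t)$ for $t\ge2$. The same summation now bounds the minimum by $CG^2/(\sigma T)$. □

## C Proof of the Lower Bound

We first fix a finite tree of possible trajectories. We then construct a law on the tree that steers the rule to a bad time. Finally, we realize this law by i.i.d. convex losses.

This appendix has its own notation. The horizon $T$ is large, all norms are Euclidean, and $\mathcal L$ denotes a factor at most $C(\log T)^C$ that may change from line to line.

### C.1 The tree of trajectories

**Weights.** Let $\omega_t=(T/t)^\kappa$ for $t\le T$, let $\omega_{T+1}=1$, and put $V(a,b)=\sum_{a\le s<b}\omega_s^2$. On $[1,T]$, the sequence $\omega_t$ is non-increasing and $t\omega_t^2$ is non-decreasing. Hence, for $1\le a\le t\le T$,

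$$\tfrac12\omega_a^2\min(a,t-a)\le V(a,t)\le\mathcal L\omega_t^2(t-a),\qquad V(1,T+1)\le\mathcal LT.\tag{C.1}$$

**Scales.** Put $h=\lfloor\sqrt{\log T}/40\rfloor$, $\Lambda=81^h$ and $\varepsilon=\Lambda^{-10}$. Then $\mathcal L=o(\Lambda)$ and $\Lambda=T^{o(1)}$. Define

$$\ell_j=\lfloor T\Lambda^{-32h}\rfloor\Lambda^{32(h-j)}\quad(0\le j\le h),\qquad R_j=\frac{\sqrt{\ell_{j-1}}}{\Lambda},\quad\delta_j=\frac1{40\varepsilon R_j}\quad(1\le j\le h).$$

These satisfy

$$T^{0.9}\le\ell_j\le T<2\ell_0,\qquad\delta_j\sqrt{\ell_j}\le\Lambda^{-5},\qquad\delta_j\le T^{-0.45}.\tag{C.2}$$

A *window of level* $j\in\{1,\dots,h\}$ is an interval $[k\ell_j,(k+1)\ell_j)\subset[-\ell_0,3\ell_0)$ with $k\in\mathbb Z$.

**Clocks.** By Hoeffding's inequality for random sign vectors, there are $N$ unit vectors with pairwise inner products at most $\beta$ in absolute value in dimension $O(\beta^{-2}\log N)$. Fix such vectors $\mathbf v_0,\dots,\mathbf v_{T+1}\in\mathbb R^{d_0}$ with $\beta=1/h$, so that $d_0\le\mathcal L$. For $t=(k+x)\ell_{j-1}$ with $k$ an integer and $0\le x<1$, put

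$$\mathbf c_t^j=R_j\big((1-x)\mathbf v_k+x\mathbf v_{k+1}\big),\qquad\mathbf b_t^j=\mathbf v_k+\mathbf v_{k+1}.$$

A superscript $j$ also denotes the $j$-th component of a vector in $(\mathbb R^{d_0})^h$.

**Symbols.** Let $\boldsymbol\gamma$ be a standard Gaussian vector in $(\mathbb R^{d_0})^h$. Cut the cube $[-\log T,\log T]^{hd_0}$ into a grid of congruent cubic cells of diameter at most $T^{-2}$. Label each cell by $\mathbf o=\mathbb E[\boldsymbol\gamma\mid\boldsymbol\gamma\in\text{cell}]$, and let $\nu(\mathbf o)=\mathbb P(\boldsymbol\gamma\in\text{cell}\mid\boldsymbol\gamma\in\text{cube})$. Under $\nu$, the coordinates of $\mathbf o$ are independent, centered and bounded by $\log T$.

A *symbol* is a pair $(\mathbf o,\chi)$ with a *flag* $\chi\in\{0,1\}$. A *history* $\xi$ of time $t$ is a sequence of symbols $(\mathbf o_s,\chi_s)_{1\le s<t}$. Its prefix of time $s$ is denoted by $\xi_s$. A *transcript* is a history of time $T+1$.

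For a window $I$ of level $j$, define $m_I(\xi)$ as follows. Start from $0$. For each $s\in I$ with $1\le s<t$, in order, add $\delta_j\langle\mathbf b_s^j,\mathbf o_s^j\rangle$ provided the current absolute value is at most $1/h$. Thus $|m_I|\le2/h$ always.

The history is *regular* if $|m_I(\xi)|\le1/h$ for all windows and

$$\Big\|\sum_{a\le s<b}\omega_s\mathbf o_s\Big\|+\sum_{a\le s<b}\omega_s\chi_s\le\Lambda^5\sqrt{V(a,b)}\qquad(1\le a<b\le t).\tag{C.3}$$

Prefixes of regular histories are regular.

**Points.** Adjoin to $(\mathbb R^{d_0})^h$ new orthonormal vectors $\mathbf e_\xi,\mathbf e'_\xi$ for each history and $\mathbf e''_s$ for each $s\le T$. For $\xi$ of time $t$, define

$$\mathbf q_\xi^j=-\varepsilon\sum_{s<t}(1-1/\ell_{j-1})^{t-1-s}\omega_s\mathbf o_s^j,\qquad\mathbf y_\xi=\mathbf c_t+\mathbf q_\xi,$$

$$\mathbf n_\xi=\sum_{s<t}\frac{\omega_s(\mathbf e'_{\xi_{s+1}}+\mathbf e''_s)}{\sqrt{V(s,t)}}-\sum_{s=t}^T\frac{\omega_s\mathbf e''_s}{\sqrt{V(t,s+1)}},$$

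$$\mathbf U_\xi=\sum_{s<t}\omega_s(\mathbf e'_{\xi_{s+1}}+\mathbf e''_s),\qquad\mathbf N_\xi=\sum_{s<t}\omega_s\chi_s\mathbf n_{\xi_s},$$

$$\mathbf x_\xi=\mathbf y_\xi+\omega_t\mathbf e_\xi+\Lambda^{-1}\mathbf U_\xi-\Lambda^{-7}\mathbf N_\xi.$$

If $\xi^+$ extends $\xi$ by $(\mathbf o,\chi)$, the corresponding gradient is $\mathbf g(\xi,\mathbf o,\chi):=(\mathbf x_\xi-\mathbf x_{\xi^+})/\omega_t$. Explicitly,

$$\mathbf g(\xi,\mathbf o,\chi)=\varepsilon\mathbf o+\mathbf k_\xi+\Big(\mathbf e_\xi-\frac{\omega_{t+1}}{\omega_t}\mathbf e_{\xi^+}\Big)-\Lambda^{-1}(\mathbf e'_{\xi^+}+\mathbf e''_t)+\Lambda^{-7}\chi\mathbf n_\xi,\tag{C.4}$$

where $\mathbf k_\xi^j=(\mathbf c_t^j-\mathbf c_{t+1}^j+\mathbf q_\xi^j/\ell_{j-1})/\omega_t$. The last term of (C.4) is what will allow a convex loss to overwrite the noise at a flagged step.

**Lemma C.1.** *Let $\xi,\xi'$ be regular histories of times $t,t'\le T$, and let $\xi^+$ extend $\xi$ by any symbol $(\mathbf o,\chi)$. Let $a$ be the time of the longest common prefix of $\xi$ and $\xi'$, and put $\varrho=\sqrt{V(a,\max(t,t'))}$. Then:*

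1. $\|\mathbf q_\xi^j\|\le\omega_tR_j/\Lambda$.
2. $\|\mathbf y_\xi-\mathbf y_{\xi'}\|\le\mathcal L\varrho/\Lambda$.
3. $\langle\mathbf n_\xi,\mathbf x_\xi-\mathbf x_{\xi'}\rangle\ge\varrho/(2\Lambda)$.
4. $\langle\mathbf e'_{\xi^+}+\mathbf e''_t,\mathbf x_\xi-\mathbf x_{\xi'}\rangle\le\omega_t/\Lambda$.
5. $\|\mathbf x_\xi\|\le(1+o(1))\sqrt T$ *and* $\|\mathbf g(\xi,\mathbf o,\chi)\|\le\sqrt2+o(1)$.

*Proof.* (1) Write $\ell=\ell_{j-1}$, and let $K$ be geometric on $\{1,2,\dots\}$ with mean $\ell$. Then

$$\mathbf q_\xi^j=-\varepsilon\,\mathbb E_K\sum_{\max(1,t-K)\le s<t}\omega_s\mathbf o_s^j.$$

By (C.3), (C.1) and Jensen's inequality, $\|\mathbf q_\xi^j\|\le\mathcal L\Lambda^{-5}\omega_t\sqrt{\min(t,\ell)}$. This implies the claim.

(2) The same representation, started at time $a$, gives

$$\|\mathbf q_\xi^j-\mathbf q_{\xi_a}^j\|\le\min\Big(1,\frac{t-a}\ell\Big)\|\mathbf q_{\xi_a}^j\|+\Lambda^{-5}\sqrt{V(a,t)}.$$

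The first term is at most $\mathcal L\Lambda^{-5}\omega_a\sqrt{\min(a,t-a)}\le\mathcal L\Lambda^{-5}\varrho$ by (C.1). The same holds for $\xi'$. Finally,

$$\|\mathbf c_t^j-\mathbf c_{t'}^j\|\le2R_j\min(1,|t-t'|/\ell)\le2\sqrt{|t-t'|}/\Lambda\le2\varrho/\Lambda.$$

(3) Comparison with an integral gives $\|\mathbf n_\xi\|^2\le3(1+\log V(1,T+1))\le\mathcal L$. Hence $\|\mathbf N_\xi-\mathbf N_{\xi'}\|\le\mathcal L\Lambda^5\varrho$ by (C.3).

In $\langle\mathbf n_\xi,\mathbf U_\xi-\mathbf U_{\xi'}\rangle$, the $\mathbf e'$ coordinates contribute $\sum_{a\le s<t}\omega_s^2/\sqrt{V(s,t)}\ge\sqrt{V(a,t)}$. The $\mathbf e''$ coordinates contribute a nonnegative amount, which is at least $\sqrt{V(t,t')}$ if $t'>t$. The total is at least $\varrho$. The inner product in (3) is thus at least $\varrho/\Lambda-\mathcal L\varrho/\Lambda^2$.

(4) The $\mathbf U$ terms contribute a nonpositive amount. In $\mathbf N_\xi$ or $\mathbf N_{\xi'}$, the coefficient of $\mathbf e'_{\xi^+}$ or $\mathbf e''_t$ has absolute value at most

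$$\omega_t\Big(\sum_{s>t}\frac{\omega_s\chi_s}{\sqrt{V(t,s)}}+\sum_{s\le t}\frac{\omega_s\chi_s}{\sqrt{V(s,t+1)}}\Big),$$

where the flags are those of the history in question. Group the terms of each sum by the dyadic range of $V$. There are $O(\log T)$ groups. By (C.3) and the monotonicity of $\omega$, each contributes at most $\sqrt2\Lambda^5$. The $\mathbf N$ terms therefore contribute at most $\mathcal L\Lambda^{-2}\omega_t$.

(5) We have $\omega_t\le\sqrt T$. The other three parts of $\mathbf x_\xi$ have norm at most $\mathcal L\sqrt T/\Lambda$, by (C.1) and the estimates above with $\xi'$ empty. By (1), $\|\mathbf k_\xi^j\|\le3R_j/\ell_{j-1}$. So every term of (C.4) except the third is $o(1)$. □

**Patterns.** Give each window $I$ a sign $\sigma_I=\pm1$. All windows of level $1$ are *active*. An active window with sign $+1$ is *raised*. A window of level $j+1$ is active if the level-$j$ window containing it and both neighbors of that window exist and are raised. The *pattern* $S$ is the list of active windows together with their signs.

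Let $p(t)\in\{0,\dots,h\}$ be the number of raised windows containing $t$. The objective at time $t$ will grow linearly with $p(t)$.

Fix $S$ and a history $\xi$ of time $t\le T$. Let $I$ be the level-$j$ window containing $t$. Put

$$\zeta_j=\frac{\sigma_I}{1+\sigma_Im_I(\xi)}\quad\text{if $I$ is active and }|m_I(\xi)|\le1/h,$$

and $\zeta_j=0$ otherwise. Define the *drift* by $\boldsymbol\theta_\xi^j=\delta_j\zeta_j\mathbf b_t^j$. We have $|\zeta_j|\le2$, so (C.2) gives

$$\|\boldsymbol\theta_\xi\|\le T^{-1/3},\qquad\sum_j|\langle\boldsymbol\theta_\xi^j,\mathbf o^j\rangle|\le T^{-1/3}\quad\text{for all $\mathbf o$ in the cube}.\tag{C.5}$$

**Lemma C.2.** *If $\xi$ is regular of time $t\le T$, then for every $1\le t'\le T$,*

$$\varepsilon\langle\boldsymbol\theta_\xi,\mathbf c_t-\mathbf c_{t'}\rangle\ge\frac{p(t)-p(t')-13}{40}.$$

*Proof.* The left side is $\frac1{40}\sum_j\zeta_j\beta_j$, where $\beta_j=\langle\mathbf b_t^j,\mathbf c_t^j-\mathbf c_{t'}^j\rangle/R_j$. Near-orthogonality gives $-2/h\le\beta_j\le2$. It also gives $\beta_j\ge1-3/h$ when $|t-t'|\ge2\ell_{j-1}$.

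Write $p=p(t)$ and $p'=p(t')$. Up to an error $2/h$, $\zeta_j$ equals $1$ for $j\le p$, equals $0$ or $-1$ for $j=p+1$, and equals $0$ afterwards. Hence $\sum_j\zeta_j\beta_j\ge\sum_{j\le p}\beta_j-6$. It remains to show that $\sum_{j\le p}\beta_j\ge p-p'-7$, which is clear if $p\le p'+2$.

Otherwise, the level-$(p'+1)$ window of $t$ and both its neighbors are raised, while that of $t'$ is not. So $|t-t'|\ge\ell_{p'+1}\ge2\ell_{j-1}$ for all $j\ge p'+3$. Therefore

$$\sum_{j\le p}\beta_j\ge(p-p'-2)(1-3/h)-2\ge p-p'-7.\qquad\square$$

### C.2 Steering the rule

The gradients (C.4) do not depend on the pattern. Every selection rule therefore defines a function $\tau$ from transcripts to $\{1,\dots,T\}$. We use nothing else about the rule.

**Lemma C.3.** *For every such $\tau$, there are a pattern $S$ and a law $Q$ on transcripts with the following properties.*

- *(a) For every history $\xi$ of time at most $T$ and every label $\mathbf o$, the next symbol satisfies $Q(\mathbf o,0\mid\xi)\le\mathbb P(\boldsymbol\gamma+\boldsymbol\theta_\xi\in\mathrm{cell}(\mathbf o))$.*
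- *(b) With $Q$-probability at least $1-9/\Lambda$, the transcript is regular and $p(\tau)=h$.*
- *(c) There is $t'\in[T/2,T]$ with $p(t')=0$.*

*Proof.* **Step 1: a law that flags influential symbols.** By backward induction, we construct a law $P$ on transcripts together with the conditional distribution $\pi_\xi$ of $\tau$ given each history. For a transcript, $\pi_\xi$ is a point mass.

Suppose that $\pi$ is known for all one-symbol extensions of $\xi$. For numbers $\rho(\mathbf o)\in[0,1]$, put

$$P(\mathbf o,0\mid\xi)=\nu(\mathbf o)\rho(\mathbf o),\qquad P(\mathbf o,1\mid\xi)=\nu(\mathbf o)(1-\rho(\mathbf o)).$$

Let $\pi_\xi$ be the resulting mean of $\pi_{\xi^+}$. Let $J(\mathbf o,\chi)=\|\pi_{\xi^+}-\pi_\xi\|_1$, and let $\bar J_\xi$ be its mean. These quantities are continuous in $\rho$. Brouwer's theorem therefore gives a choice with

$$\rho(\mathbf o)=\frac{1-T^{-1/2}}{1+\Lambda^2\big(J(\mathbf o,0)+\bar J_\xi\big)}\qquad\text{for all }\mathbf o.\tag{C.6}$$

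Under $P$, each $\mathbf o_t$ has law $\nu$ independently of the past. Also, (C.6) gives $1-\rho(\mathbf o)=T^{-1/2}+\Lambda^2\rho(\mathbf o)(J(\mathbf o,0)+\bar J_\xi)$, so

$$P(\chi=1\mid\xi)\le T^{-1/2}+2\Lambda^2\bar J_\xi.\tag{C.7}$$

**Step 2: few flags are needed.** Write $\pi_t=\pi_{\xi_t}$, and put

$$\Delta_t(i)=\mathbb E\big[|\pi_{t+1}(i)-\pi_t(i)|\ \big|\ \xi_t\big],\qquad\Xi=\sum_{i=1}^T\Big(\sum_{t=1}^T\Delta_t(i)^2\Big)^{1/2}.$$

Apply Pinsker's inequality to the law of the next symbol with and without conditioning on $\tau=i$. It gives

$$\Delta_t(i)^2\le2\pi_t(i)\,\mathbb E\big[\pi_{t+1}(i)\log\pi_{t+1}(i)-\pi_t(i)\log\pi_t(i)\ \big|\ \xi_t\big].$$

The expectations of the last factor sum over $t$ to $\pi_1(i)\log(1/\pi_1(i))$. The maximal inequality for nonnegative martingales gives $\mathbb E\max_t\pi_t(i)\le\pi_1(i)(1+\log(1/\pi_1(i)))$. By Cauchy–Schwarz,

$$\mathbb E\,\Xi\le\sqrt2\sum_i\pi_1(i)\Big(1+\log\frac1{\pi_1(i)}\Big)\le\sqrt2(1+\log T).\tag{C.8}$$

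Minkowski's inequality gives $\sum_t\bar J_{\xi_t}^2\le\Xi^2$. By (C.7), for all $a<b$,

$$\sum_{a\le s<b}\omega_sP(\chi_s=1\mid\xi_s)\le(1+2\Lambda^2\Xi)\sqrt{V(a,b)}.$$

We have $\Xi\le\Lambda^3/8$ except with probability $\mathcal L\Lambda^{-3}$.

Now apply Azuma's inequality to the centered flags, to the coordinates of $\mathbf o_s$, and to each $m_I$, using (C.2) for the last. Except with probability $\mathcal LT^2e^{-\Lambda^2/\mathcal L}$, all centered sums in (C.3) are at most $\Lambda\sqrt{V(a,b)}$ and all $|m_I|$ stay at most $1/h$. Hence

$$P(\text{the transcript is not regular})\le\Lambda^{-2}.\tag{C.9}$$

**Step 3: a hidden pattern.** Extend $P$ as follows. Given the transcript, draw the signs independently, with $\mathbb E\sigma_I$ equal to the final value of $m_I$. Let $S$ be their pattern, and let $B=\{1\le t\le T:p(t)=h\}$.

Each sign takes either value with conditional probability at least $1/3$. For $i\in B$ it suffices that at most four specified consecutive windows at each level have sign $+1$. Indeed, four consecutive windows have at most two parents, and these together with their neighbors number at most four. Thus

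$$P(i\in B)\ge3^{-4h}=1/\Lambda\qquad(1\le i\le T).\tag{C.10}$$

At least $\Lambda$ windows of level $1$ meet $[T/2,T]$. So (c) fails with probability at most $(2/3)^\Lambda\le\Lambda^{-2}$.

For a given pattern $S_0$, we claim that

$$P(S=S_0\mid\xi_t)=\prod_{I\text{ active in }S_0}\frac{1+\sigma_Im_I(\xi_t)}2.\tag{C.11}$$

This holds at $t=T+1$, because $S=S_0$ exactly when the signs agree on the active windows of $S_0$. The right side is a martingale, because each step changes at most one factor per level, by independent centered increments. This proves the claim.

By Bayes' formula, the law $P^S$ of the transcript given $S$ has transitions

$$P^S(\mathbf o,\chi\mid\xi)=P(\mathbf o,\chi\mid\xi)\prod_{j=1}^h\big(1+\langle\boldsymbol\theta_\xi^j,\mathbf o^j\rangle\big).\tag{C.12}$$

For a window $I$ of level $j$, let $S_{<I}$ be the restriction of $S$ to the levels $1,\dots,j-1$ and to the level-$j$ windows before $I$. It determines whether $I$ is active. The proof of (C.11) applies to this restriction, with or without $I$ added. So, given $\xi_t$ and $S_{<I}$, an active $I$ has sign $\pm1$ with probability $(1\pm m_I(\xi_t))/2$. Writing $\zeta_{j,t}$ for $\zeta_j$ at $\xi_t$, we obtain

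$$\mathbb E[\zeta_{j,t}\mid\xi_t,S_{<I}]=0\qquad(t\in I).\tag{C.13}$$

**Step 4: $\pi_t$ is almost a martingale given $S$.** Define

$$A_t(i)=\sum_{s<t}\mathbb E[\pi_{s+1}(i)-\pi_s(i)\mid\xi_s,S],\qquad A^*=\sum_i\max_t|A_t(i)|.$$

Expand the product in (C.12) and use (C.5). This gives

$$\sum_i|A_{s+1}(i)-A_s(i)|\le\bar J_{\xi_s}.\tag{C.14}$$

It also gives

$$\Big|A_{s+1}(i)-A_s(i)-\sum_j\delta_j\zeta_{j,s}\alpha_{j,s}(i)\Big|\le T^{-2/3}\Delta_s(i),$$

where $\alpha_{j,s}(i)=\mathbb E[(\pi_{s+1}(i)-\pi_s(i))\langle\mathbf b_s^j,\mathbf o_s^j\rangle\mid\xi_s]$. This coefficient depends only on $\xi_s$, and $|\alpha_{j,s}(i)|\le\mathcal L\Delta_s(i)$.

Fix $i$ and $j$. Consider the sums of $\delta_j\zeta_{j,s}\alpha_{j,s}(i)$ over successive windows $I$ of level $j$. By (C.13), they are martingale differences, where the past of $I$ consists of $S_{<I}$ and the history at the start of $I$. Within one window, Cauchy–Schwarz and (C.2) give

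$$\sum_{s\in I}|\delta_j\zeta_{j,s}\alpha_{j,s}(i)|\le\mathcal L\Lambda^{-5}\Big(\sum_{s\in I}\Delta_s(i)^2\Big)^{1/2}.$$

Davis' inequality [4] states that martingale differences $X_k$ satisfy $\mathbb E\max_N|\sum_{k\le N}X_k|\le C\,\mathbb E(\sum_kX_k^2)^{1/2}$. Apply it to the completed windows, and bound the incomplete window by the last display. Summing over $i$ and $j$ and using (C.8), we get

$$\mathbb EA^*\le(\mathcal L\Lambda^{-5}+T^{-1/6})\,\mathbb E\,\Xi\le\Lambda^{-4},\qquad P(A^*>\Lambda^{-2})\le\Lambda^{-2}.\tag{C.15}$$

**Step 5: tilting.** For fixed $S$, let $M_t$ be the $P^S$-martingale

$$2\Lambda^{-2}+\sum_{i\in B}\big(\pi_t(i)-A_t(i)\big),$$

stopped at the first $t$ with $\sum_i|A_{t+1}(i)|>\Lambda^{-2}$. This is a stopping time, since $S$ and $\xi_t$ determine $A_{t+1}$. We have $\Lambda^{-2}\le M_t\le2$. Let $Q^S$ have density $M_{T+1}/M_1$ with respect to $P^S$.

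We first check (a). By (C.14), $M_{t+1}/M_t\le1+\Lambda^2(J(\mathbf o,\chi)+\bar J_\xi)$. Hence (C.6) and (C.12) give

$$Q^S(\mathbf o,0\mid\xi)\le(1-T^{-1/2})\,\nu(\mathbf o)\prod_j\big(1+\langle\boldsymbol\theta_\xi^j,\mathbf o^j\rangle\big).$$

Given its cell, the coordinates of $\boldsymbol\gamma$ are independent with mean $\mathbf o$. Using $1+x\le e^x$ and $\mathbb P(\boldsymbol\gamma\in\text{cube})\ge1-1/T$, we obtain

$$\nu(\mathbf o)\prod_j\big(1+\langle\boldsymbol\theta_\xi^j,\mathbf o^j\rangle\big)\le\frac{\mathbb E\big[e^{\langle\boldsymbol\theta_\xi,\boldsymbol\gamma\rangle};\ \boldsymbol\gamma\in\mathrm{cell}(\mathbf o)\big]}{1-1/T}=\frac{e^{\|\boldsymbol\theta_\xi\|^2/2}}{1-1/T}\,\mathbb P\big(\boldsymbol\gamma+\boldsymbol\theta_\xi\in\mathrm{cell}(\mathbf o)\big).$$

Since $\|\boldsymbol\theta_\xi\|^2\le T^{-2/3}$, property (a) holds for every $S$.

Let $\mathcal E$ be the event that the transcript is regular, $\tau\in B$, and (c) holds. If $A^*\le\Lambda^{-2}$ and $\tau\notin B$, then $M_{T+1}\le3\Lambda^{-2}$. Combining this with (C.9), (C.15) and the bound on the failure of (c) gives

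$$\mathbb E_S\big[M_1Q^S(\mathcal E^c)\big]=\mathbb E[M_{T+1}\mathbb 1_{\mathcal E^c}]\le3\Lambda^{-2}+2\cdot3\Lambda^{-2}=9\Lambda^{-2}.$$

On the other hand, (C.10) gives $\mathbb E_SM_1\ge\sum_i\pi_1(i)P(i\in B)\ge1/\Lambda$. Some pattern therefore has $Q^S(\mathcal E^c)\le9/\Lambda$. This pattern and $Q=Q^S$ satisfy (a)–(c). □

### C.3 The losses

*Proof of Theorem 3.* We work with step sizes $\omega_t$ and the ball of radius $2\sqrt T$, and rescale at the end. Take $S$ and $Q$ from Lemma C.3.

**Examples.** An example is $z=(\boldsymbol\gamma,\upsilon)$, where $\upsilon$ is an independent uniform variable supplying auxiliary randomness. At a history $\xi$, the example determines a symbol as follows. If $\boldsymbol\gamma+\boldsymbol\theta_\xi$ lies in the cell of $\mathbf o$, output $(\mathbf o,0)$ with probability

$$\frac{Q(\mathbf o,0\mid\xi)}{\mathbb P(\boldsymbol\gamma+\boldsymbol\theta_\xi\in\mathrm{cell}(\mathbf o))},$$

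which is at most $1$ by (a). In all remaining cases, output a symbol drawn from $Q(\cdot\mid\xi,\chi=1)$. The symbol has law $Q(\cdot\mid\xi)$, so i.i.d. examples generate a transcript with law $Q$. Write $\mathbf g(\xi,z)$ for the corresponding vector (C.4).

Put $\bar{\boldsymbol\gamma}=\boldsymbol\gamma\,\mathbb 1[\|\boldsymbol\gamma\|_\infty\le2\log T]$, which has mean zero. Define

$$\psi(\xi,z)=\varepsilon\langle\bar{\boldsymbol\gamma},\mathbf y_\xi\rangle+\frac{p(t)}{40}+\frac{\omega_t}2,\qquad f(\mathbf x,z)=\max_\xi\big\{\psi(\xi,z)+\langle\mathbf g(\xi,z),\mathbf x-\mathbf x_\xi\rangle\big\}.$$

The maximum is over regular histories $\xi$ of time $t\le T$. Each loss is convex, and it is $2$-Lipschitz by Lemma C.1(5).

**Interpolation.** We claim that for every $z$ and all distinct regular $\xi,\xi'$ of times $t,t'\le T$,

$$\langle\mathbf g(\xi,z),\mathbf x_\xi-\mathbf x_{\xi'}\rangle\ge\psi(\xi,z)-\psi(\xi',z)+\tfrac12.\tag{C.16}$$

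Write $\mathbf x=\mathbf x_\xi-\mathbf x_{\xi'}$, $\mathbf y=\mathbf y_\xi-\mathbf y_{\xi'}$ and $\Omega=\omega_t+\omega_{t'}\ge2$. In (C.4), split $\mathbf o=\bar{\boldsymbol\gamma}+\boldsymbol\theta_\xi+\mathbf d$. We bound the resulting terms in turn.

- If $\chi=0$, then $\bar{\boldsymbol\gamma}=\boldsymbol\gamma$ and $\|\mathbf d\|\le T^{-2}$. By Lemma C.1(2), $\varepsilon\langle\mathbf d,\mathbf y\rangle\ge-o(1)$.
- If $\chi=1$, then $\|\mathbf d\|\le\mathcal L$. By Lemma C.1(2) and (3),
$$\varepsilon\langle\mathbf d,\mathbf y\rangle+\Lambda^{-7}\langle\mathbf n_\xi,\mathbf x\rangle\ge-\mathcal L\Lambda^{-11}\varrho+\tfrac12\Lambda^{-8}\varrho\ge0.$$
- By Lemmas C.2 and C.1(1), $\varepsilon\langle\boldsymbol\theta_\xi,\mathbf y\rangle\ge(p(t)-p(t')-13)/40-h\Omega/\Lambda$.
- Since $\|\mathbf k_\xi^j\|\le3R_j/\ell_{j-1}$ and $\|\mathbf y^j\|\le2R_j\Omega$, we have $\langle\mathbf k_\xi,\mathbf y\rangle\ge-6h\Omega/\Lambda^2$.
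- Since $\xi\ne\xi'$, we have $\langle\mathbf e_\xi-\frac{\omega_{t+1}}{\omega_t}\mathbf e_{\xi^+},\mathbf x\rangle\ge\omega_t$.
- By Lemma C.1(4), $-\Lambda^{-1}\langle\mathbf e'_{\xi^+}+\mathbf e''_t,\mathbf x\rangle\ge-\Omega/\Lambda^2$.

The remaining term $\varepsilon\langle\bar{\boldsymbol\gamma},\mathbf y\rangle$ appears on both sides of (C.16). Adding the bounds gives

$$\langle\mathbf g(\xi,z),\mathbf x\rangle-\psi(\xi,z)+\psi(\xi',z)\ge\Big(\frac12-o(1)\Big)\Omega-\frac{13}{40}\ge\frac12,$$

which proves the claim.

**The run of SGD.** By (C.16), the piece indexed by $\xi$ is the unique maximizer at $\mathbf x_\xi$. Hence $f(\cdot,z)$ is differentiable there, and

$$\nabla f(\mathbf x_\xi,z)=\mathbf g(\xi,z),\qquad F(\mathbf x_\xi)=\frac{p(t)}{40}+\frac{\omega_t}2.$$

Start SGD at the point of the empty history. If the generated transcript is regular, induction shows that the $t$-th iterate is $\mathbf x_{\xi_t}$ for every $t\le T$. The projection is inactive by Lemma C.1(5). The rule thus sees exactly the gradients (C.4).

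The time $t'$ in (c) has $\omega_{t'}\le\sqrt2$. By (b), with probability at least $1-9/\Lambda$,

$$F(\mathbf x_{\xi_\tau})-F(\mathbf x_{\xi_{t'}})\ge\frac h{40}+\frac{1-\sqrt2}2\ge c\sqrt{\log T}.$$

**Dimension and scale.** There are at most $e^{\mathcal LT}$ adjoined basis vectors. Map them linearly to unit vectors in $\mathbb R^{T^{22}}$ whose pairwise inner products are at most $T^{-10}$ in absolute value, and leave $(\mathbb R^{d_0})^h$ unchanged.

On these basis vectors, the coefficients of each $\mathbf x_\xi$ and each $\mathbf g$ have $\ell_1$ norm at most $T^3$. So all inner products among them change by $O(T^{-4})$. The identity $\mathbf x_{\xi^+}=\mathbf x_\xi-\omega_t\mathbf g$ is preserved, as are Lemma C.1(5) and a positive margin in (C.16). The construction of the losses therefore works in dimension $d\le T^{23}$.

Finally, put $\mathbf w=\frac12\eta_TG\,\mathbf x$ and multiply the losses by $\frac14\eta_TG^2$. The losses become $G$-Lipschitz, the step sizes become (3.1), and the radius becomes $\eta_TG\sqrt T=D$. Neither transformation depends on the rule or the pattern, so both can be made before Lemma C.3 is applied. The error is then at least $c\,\eta_TG^2\sqrt{\log T}=cDG\sqrt{\log T/T}$ with probability at least $1-9/\Lambda\ge1-e^{-c\sqrt{\log T}}$. □
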